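# THE NUMBER OF PARAMETERS THAT A SUBSAMPLE CAN FIT: SHARP EXPONENTS FOR FIXED-KNOT SPLINE SINGLE INDEX MODELS WITH SUB-GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

We ask how many parameters can be fitted from the responses of $r$ rows of a dataset when the covariates of all $n$ rows are available. We study a correctly specified, well-conditioned single index model. Its $p$ covariates have an unknown sub-Gaussian law, and its link is spanned by a fixed number of known functions of smoothness $s\ge2$. For $p\le r^a$ with $a<1$, we construct an estimator whose error in any fixed direction is, up to logarithms,
$$r^{-1/2}+(p/r)^{s/2}(p/n)^{1/2}.$$
We prove two lower bounds that match up to an arbitrarily small power of $r$. One covers all adaptive subsampling schemes, for a least favorable basis. The other covers uniform subsampling, for every fixed basis of at least $s+2$ B-splines of degree $s$ with simple knots. The critical dimension for root-$r$ estimation is therefore $\min\{r,(nr^{s-1})^{1/(s+1)}\}$. For cubic splines it rises from $r^{3/4}$ at $n=r$ to $r$ at $n=r^2$, although the covariates are ancillary. When $p$ is below this level by a power of $r$ and $r=o(n)$, we obtain asymptotic normality under truncated A-optimal subsampling. The estimator is not computationally efficient, and we show that the gain from the full data cannot be obtained from polynomially many approximate averages of the covariates.

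***Keywords*** A-optimality · Ancillarity · Asymptotic normality · Growing dimension · Minimax rate · Single index model · Subsampling

## 1 Introduction

The spline single index model (SIM) of Yu and Ruppert (2002) regresses a response on a spline function of one linear combination of the covariates. For large data, Smithson, Li and Peng (2024) fitted it to an A-optimal subsample of size $r$, following the approach of Wang, Zhu and Ma (2018). They proved asymptotic normality when the number of parameters is $o(r^{1/5})$, and argued that this order cannot be improved for the penalized SIM. Wang, Jiang and Yu (2026) treated subsampling with variable selection in fixed dimension. These results concern particular estimators. They leave open how many parameters a subsample can support, and whether the size $n$ of the full data matters.

Several limits on the dimension $p$ are known in related problems. Plug-in estimators generally need $p=o(r^{1/2})$ (Portnoy, 1988), and the jackknife reaches about $r^{2/3}$ (Lin, *et al.*, 2024). For general functionals of smoothness $s$, higher-order bias correction gives the rate $r^{-1/2}+(p/r)^{s/2}$. This rate is optimal over such functionals, so the limit is $r^{1-1/s}$ (Nemirovski, 2000; Koltchinskii and Li, 2023). Chang and Kuchibhotla (2026) reached nearly linear dimension for infinitely differentiable functionals. For single index models with Gaussian covariates, $p$ may be proportional to $r$ (Bellec, 2022; Sawaya, *et al.*, 2024). A cubic spline has smoothness only three, so for non-Gaussian covariates this literature points to $r^{2/3}$.

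The remaining covariates would appear to be useless. In fixed dimension, unlabeled data do not lower the efficiency bound of a well-specified regression parameter (see Xu, *et al.*, 2025). Ancillary covariates are known to affect admissibility (Brown, 1990), and knowledge of the design helps in sparse linear models (Javanmard and Montanari, 2018; Cai and Guo, 2020). We show that in the spline SIM they change the minimax *rate* for a single coefficient, with $p\ll r$ and no sparsity, and we find the exponent for every $n$.

## 2 Overview of the Model and the Results

Let $(x_i,y_i)$, $i\le n$, be i.i.d. copies of $(x,y)$, where $x=(v,z^t)^t\in\mathbb R^p$ and
$$y=f(x;\theta_0)+\epsilon,\qquad f(x;\theta)=\delta^tB(v+\phi^tz),\qquad\theta=(\phi^t,\delta^t)^t\in\mathbb R^q. \tag{2.1}$$
Here $B$ is a vector of $d$ known basis functions and $q=p+d-1$. The index is normalized so that $v$ has coefficient one.

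We write $\dot f$ for the gradient in $\theta$, evaluated at $\theta_0$ unless stated otherwise. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and the operator norm is $|\cdot|_o$. The law of $x$ is $P$, and $S[\cdot]$ denotes integration under a law $S$.

Fix $d$, $s\ge2$ and $K\geq 1$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal P$ be the class of laws of $x$ with $\mathrm E\exp\{(u^tz)^2/K^2\}\le2$ for all unit vectors $u$. Our assumptions are these.

**A1** $B$ is supported in $[-K,K]$, its derivatives of orders $0,\dots,\ell$ are bounded by $K$, and $B^{(\ell)}$ is Hölder of order $s-\ell$ with constant $K$.

**A2** $P\in\mathcal P$, $\mathrm E(\epsilon|x)=0$ and $\mathrm E\{\exp(\epsilon^2/K^2)|x\}\le2$.

**A3** $\theta_0$ lies in a known compact set $\Theta\subset\{\|\theta\|\le K\}$. Moreover $\lambda_{\min}(\mathrm E\dot f\dot f^t)\ge1/K$, and
$$\mathrm E\{f(x;\theta)-f(x;\theta_0)\}^2\ge\|\theta-\theta_0\|^2/K,\qquad\theta\in\Theta.$$

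B-splines of degree $s$ with fixed simple knots satisfy (A1). Put
$$\tau=\sqrt{p/r},\qquad\eta=\sqrt{p/n},\qquad\Delta=\tau^s\eta. \tag{2.2}$$

We show that $r^{-1/2}+\Delta$ is the minimax error for one coefficient, up to an arbitrarily small power of $r$. The term $\Delta$ is at most $r^{-1/2}$ exactly when $p^{s+1}\le nr^{s-1}$. For cubic splines this gives the following critical dimensions.

| Full data size $n$ | $r$ | $r^{3/2}$ | $r^2$ or more |
|---|---|---|---|
| Critical dimension | $r^{3/4}$ | $r^{7/8}$ | $r$ |

The form of $\Delta$ has a simple explanation. A pilot estimator has error about $\tau$, and a Taylor expansion about it leaves a remainder of size $\tau^s$. The usual bias corrections stop there. But $n$ covariate vectors determine the mean of the remainder, as a function of $\theta$, to relative accuracy $\eta$.

The difficulty is to evaluate that rough function at the unknown $\theta_0$. We use two ideas. First, the derivatives of a sub-Gaussian average of ridge functions have unusually small Euclidean norms, so unbiased estimators of very high degree remain stable. Second, we run Newton's method on affine functions of an unobserved mean vector. The resulting iterates cannot be observed, but they are much closer to $\theta_0$ than the pilot, and functions of them can be estimated.

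Unlike Smithson, *et al.* (2024), we take the covariates to be random and $d$ to be fixed, and we use no penalty. A nonparametric link is not covered.

Section 3 gives the estimator and its limit theory, Section 4 the lower bounds, and Section 5 the proofs.

## 3 The Subsampling Estimator and Asymptotic Normality

We first reduce the estimation of $\theta_0$ to the estimation of a mean vector, and then apply optimal subsampling to that mean.

### 3.1 The Estimator

Let $p\le r^a$ for a fixed $a<1$, and let $r\le n$. Suppose that the responses of $r$ uniformly chosen rows are read. If $n>r^2$, keep only $r^2$ rows, including these, and let $n$ denote the number kept.

Split half of the $r$ rows into *labeled blocks* of size $2N$. Split all other rows into *unlabeled blocks* of equal size. The number of blocks depends only on $s$ and $a$, so $N\asymp r$ and an unlabeled block has size of order $n$. Each block is used once.

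Let $\check\theta$ be the least squares estimator over $\Theta$ from one labeled block. Choose a weight function $w(x)\in[1/K,K]$, which may depend on $\check\theta$. Define
$$\psi=w\dot f(\cdot;\check\theta),\qquad Z=\psi(x)\{y-f(x;\check\theta)\},\qquad\mu=\mathrm EZ,\qquad M_w=\mathrm Ew\dot f\dot f^t,$$
with expectations taken over a new row.

**Smoothing.** Let $g(t,\delta)$ be $\delta^tB(t)$ times a smooth compactly supported cutoff in $\delta$ that equals one for $\|\delta\|\le K+1$. Let $g_b$ be the convolution of $g$, at bandwidth
$$b=(\sqrt p\,\log r/r)^{1/2},$$
with an even Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. With $\vartheta(x)=(v+\check\phi^tz,\check\delta)$ and $L(x)=\mathrm{diag}(z^t,I_d)$, set
$$F(x;h)=g_b(\vartheta+Lh)-g_b(\vartheta),\qquad T(x;h_1,\dots,h_\ell)=\sum_{j=1}^\ell\frac{D^jF(x;0)[h_1,\dots,h_j]}{j!},$$
and $R(x;h)=F(x;h)-T(x;h,\dots,h)$. We usually suppress $x$. Let $\bar R$ be $R$ clipped at $\pm(\tau\log^2r)^s$.

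**Unbiased estimation.** Call an entire function $G$ on $\mathbb R^q$ *admissible* if $\|D^kG(0)\|\le c^{k+1}$ for all $k$ and some $c<\infty$. Draw $N'\sim\mathrm{Poisson}(N)$, take $Z_1,\dots,Z_{N'}$ from a fresh labeled block, and estimate $G(\mu)$ by
$$\hat G=\sum_{I\subset\{1,\dots,N'\}}N^{-|I|}D^{|I|}G(0)[Z_i:i\in I]. \tag{3.1}$$

---

**Algorithm 1** (A surrogate design)

1. Let $P_1$ be the empirical law of an unlabeled block. Set $H_0=P_1[\psi\dot f(\cdot;\check\theta)^t]$ and $\mathcal C=\{H':|H'-H_0|_o\le\tau\log^2r\}$.
2. Let $\mathcal H$ be a minimal $r^{-2}$-net of $\{\|h\|\le\tau\log r\}$. Among the laws in $\mathcal P$ under which $z$ is bounded, choose $Q$ to minimize $\max_{h\in\mathcal H}\|(Q-P_1)[\psi\bar R(h)]\|$ to within $r^{-2}$.

---

**Algorithm 2** (Newton's method on affine maps)

The map of level $0$ is $h(\nu)=H_0^{-1}\nu$. A map of level $k+1$ is built as follows.

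1. Build maps $h_0,\dots,h_\ell$ of level $k$ from disjoint blocks. Let $P'$ and $P''$ be the empirical laws of two fresh unlabeled blocks.
2. Put $\Psi'(h)=P'[\psi T(h,\dots,h)]+Q[\psi R(h)]$ and $G_1(\nu)=D\Psi'(h_0(\nu))$. Let $\hat H$ be the Euclidean projection of $\hat G_1$ on $\mathcal C$.
3. Put $G_2(\nu)=P''[\psi T(h_1(\nu),\dots,h_\ell(\nu))]+Q[\psi R(h_1(\nu))]-\hat Hh_1(\nu)$.
4. Return $h(\nu)=\hat H^{-1}(\nu-\hat G_2)$.

---

The criterion in Algorithm 1 involves finitely many integrals, so $Q$ can be selected measurably from a countable family. Let $\hat h(\nu)=A\nu+c$ be a map of level $J=\lceil2/(1-a)\rceil$. If a Poisson count exceeds its block size or a required inverse does not exist, set $\hat h=0$. This event has probability tending to zero.

### 3.2 Rate of Convergence and Asymptotic Normality

Write $X\lesssim t$ if $\Pr(|X|>t\log^Cr)\to0$ for some constant $C$, uniformly over all models satisfying (A1)–(A3) and all unit vectors $u$ that appear.

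**Theorem 1** *(Rate) Assume (A1)–(A3), $r\le n$, and $p\le r^a$ with $a<1$. Then $|A-M_w^{-1}|_o\lesssim\tau$, and for every nonrandom unit vector $u$,*
$$u^t\{\check\theta+\hat h(\mu)-\theta_0\}\lesssim\sqrt p/r+\Delta. \tag{3.2}$$
*Consequently, if $\bar Z$ is the mean of $Z$ over a fresh labeled block and $\hat\theta=\check\theta+\hat h(\bar Z)$, then*
$$u^t(\hat\theta-\theta_0)=O_P\big(r^{-1/2}+\Delta\log^Cr\big).$$

Any subsampling estimator of $\mu$ can be inserted in (3.2). Run Section 3.1 on the first half of the data, with a presample of $\lceil r/\log r\rceil$ responses and with $(1+a)/2$ in place of $a$. Let $\varpi(x,y)$ be a positive function determined by that half. From the other $n_2$ rows, draw $r$ rows with replacement with probabilities $\pi_i\propto\varpi(x_i,y_i)$. Define
$$\hat\theta^*=\check\theta+\hat h\Big(\frac1r\sum_{j=1}^r\frac{Z_j^*}{n_2\pi_j^*}\Big),\qquad V=(\mathrm E\varpi)\,M_w^{-1}\,\mathrm E\Big(\frac{w^2\epsilon^2\dot f\dot f^t}{\varpi}\Big)M_w^{-1}.$$

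**Theorem 2** *(Asymptotic Normality) Assume (A1)–(A3) and $\mathrm{Var}(\epsilon|x)\ge1/K$. Suppose that $\varpi\ge1/K'$ and $\mathrm E\varpi^2\le K'$ with probability tending to one, for a constant $K'$. Let $r=o(n)$, and suppose that for some $a<1$ and $\varepsilon>0$,*
$$p\le r^a,\qquad p^{s+1}\le nr^{s-1-\varepsilon}. \tag{3.3}$$
*Then for any nonrandom unit vectors $u$,*
$$(u^tVu)^{-1/2}\sqrt r\,u^t(\hat\theta^*-\theta_0)\Rightarrow N(0,1).$$

**Example 1** *(A-optimal subsampling)* Take $w=1$, and let $\varpi$ be $q^{-1/2}\|H_0^{-1}\dot f(x;\check\theta)\|\,|y-f(x;\check\theta)|$ truncated below at a positive constant. This is a pilot version of the truncated A-optimal distribution of Smithson, *et al.* (2024). The matrix $V$ is the population form of their covariance matrix without penalty.

**Example 2** *(Unweighted subsampling)* Take $\varpi=w(x)$, so that the inverse probabilities cancel the weights. For errors of constant variance $\sigma_0^2$, we get $V=\sigma_0^2(\mathrm Ew)M_w^{-1}$, the covariance of unweighted least squares.

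**Remark 1** If $n\ge r^2$, the first inequality in (3.3) implies the second for small $\varepsilon$. A basis with a Lipschitz first derivative then allows $p=r^a$ for every $a<1$.

**Remark 2** If also $rp\log n=o(n)$, the proof of Lemma 1 shows that the full-data least squares estimator is within $o_P(r^{-1/2})$ of $\theta_0$. It may then replace $\theta_0$ in Theorem 2.

## 4 The Lower Bounds

We now show that the exponents in Theorem 1 are sharp. Throughout this section $3\le p\le r\le n$, $\varepsilon\in(0,1)$ is fixed, and $r$ is sufficiently large. The target $\phi_1$ is the first component of $\theta_0$.

### 4.1 Adaptive Subsampling

An *adaptive procedure* sees all $n$ covariate vectors and then requests at most $r$ responses, one at a time. Each request may be randomized and may depend on everything seen so far.

**Theorem 3** *For every real $s\ge2$ there is a constant $K$ with the following property. One can choose $\Theta$ and a basis $B$ with $d=1$, depending on $(r,n,p,\varepsilon)$, so that every adaptive procedure satisfies*
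$$\Pr\{|\hat\phi_1-\phi_1|\ge r^{-\varepsilon}(r^{-1/2}+\Delta)\}\ge1/4 \tag{4.1}$$
*under some model obeying (A1)–(A3).*

### 4.2 Fixed Spline Bases

**Theorem 4** *Let $B$ be the B-spline basis of integer degree $s\ge2$ on fixed simple knots, with $d\ge s+2$. There are $K$ and $\Theta$ for which the following holds for every estimator based on all covariates and the responses of $r$ uniformly chosen rows.*

*(i) Inequality (4.1) holds under some model obeying (A1)–(A3) with $y\in\{-1,1\}$.*

*(ii) If $\Delta\ge r^{-1/2+\varepsilon}$, then under some model obeying (A1)–(A3) with i.i.d. $N(0,1)$ errors independent of $x$,*
$$\Pr\{|\hat\phi_1-\phi_1|\ge r^{-1/2+\varepsilon/(s+2)}\}\ge1/4.$$

In both parts the law of $y$ given $x$ is fully parametric, so the covariates are ancillary. For normal errors we determine the critical dimension, but not the rate above it. The least favorable designs put half of the index values near a knot.

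**Remark 3** If $\pi_i\propto\varpi(x_i,y_i)$ with $1/K'\le\varpi\le r^{o(1)}$, the subsample can be drawn by rejection from $r^{1+o(1)}$ uniformly chosen rows. So the exponents in Theorem 4 also apply to estimators based on the covariates and such a response-dependent subsample.

### 4.3 Summaries of the Full Data

We know no polynomial-time implementation of Section 3.1. One might hope that moments or other averages of the covariates could replace the surrogate design. Following Kearns (1998), a *statistical query* is a function $\Phi:\mathbb R^p\to[-1,1]$, answered by a number within a given tolerance of $P[\Phi]$.

**Theorem 5** *Let $B$, $K$ and $\Theta$ be as in Theorem 4, and fix $C_0>0$. Suppose that a procedure receives $r$ i.i.d. rows and makes at most $r^{C_0}$ adaptive statistical queries of tolerance $r^{-C_0}$. Then, for some model obeying (A1)–(A3) and some valid answers, (4.1) holds with $\Delta=(p/r)^{(s+1)/2}$.*

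Theorem 1 attains this rate with $n=r$. Thus such summaries do not improve the exponent at all, whereas the covariates themselves do.

## 5 Proofs

The letters $c,C$ denote positive constants that do not depend on $r,n,p$. We use one standard inequality (Vershynin, 2018, Sections 4.6–4.7). For $k$ i.i.d. vectors in $\mathbb R^j$ with bounded sub-Gaussian norm, the sample second-moment matrix differs from its mean in operator norm by at most
$$C\{\sqrt{(j+t)/k}+(j+t)/k\} \tag{5.1}$$
with probability at least $1-2e^{-t}$.

### 5.1 Three Lemmas

Since $\Delta\le\sqrt p/r$ at $n=r^2$, discarding rows does not affect (3.2). Put
$$\Delta_1=\sqrt p/r+\Delta,\qquad\Delta_2=p^{3/4}/r+\tau\eta.$$
Then $\Delta_1\le\Delta_2\le2\tau^2$ and $\tau^{s-2}\Delta_2^2\le2\Delta_1$.

The function $g_b$ inherits the smoothness bounds of $g$. The symmetry of the kernel and Bernstein's inequality for band-limited functions give, uniformly,
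$$|g_b-g|\le Cb^2,\qquad\|Dg_b-Dg\|\le Cb,\qquad\|D^kg_b\|\le C^kb^{2-k}\quad(k\ge2). \tag{5.2}$$
As $z$ is bounded under $Q$, the functions $G_1$ and $G_2$ are admissible.

Under each $S\in\mathcal P$ the vector $\psi$ is sub-Gaussian. Taylor's theorem and Hölder's inequality give, for unit vectors $u_i$,
$$\|D^jS[\psi R(h)][u_1,\dots,u_j]\|\le C\|h\|^{s-j},\qquad j=0,1,2. \tag{5.3}$$

Define $h^\circ=\theta_0-\check\theta$ and
$$\mathcal T=P[\psi T],\qquad\mathcal R=Q[\psi R],\qquad\Psi(h)=\mathcal T(h,\dots,h)+\mathcal R(h),\qquad H=D\Psi(h^\circ).$$
By Hölder's inequality again, the derivatives of $\mathcal T$ have bounded operator norms when its arguments lie in the unit ball. In particular $D\Psi$ is Lipschitz there in operator norm.

**Lemma 1** *With probability tending to one, $\|h^\circ\|\le\tau\log r$, both $H$ and $M_w$ belong to $\mathcal C$, and $\|\mu-\Psi(h^\circ)\|\le\Delta_1\log^Cr$.*

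*Proof.* Let $D(\theta)=\mathrm E\{f(x;\theta)-f(x;\theta_0)\}^2$. The excess squared loss at $\theta$ has mean $D(\theta)$, and its $k$th absolute moment is at most $k!C^kD(\theta)$ for $k\ge2$. By Bernstein's inequality, with probability tending to one its block average exceeds $D(\theta)/2-Cq\log r/r$ at all points of a minimal $r^{-2}$-net of $\Theta$. The empirical loss has Lipschitz constant $O_P(\sqrt p)$. Hence $D(\check\theta)=O_P(q\log r/r)$, and (A3) gives the first claim.

By (5.1)–(5.3), both $H_0$ and $H$ are within $C\tau\log r$ of $M_w$ in operator norm. This gives the second claim.

For unit $u$, the variable $u^t\psi\bar R(h)$ has sub-Gaussian norm at most $C(\tau\log^2r)^s$. A union bound over $\mathcal H$ and a $1/2$-net of unit vectors yields
$$\max_{h\in\mathcal H}\|(P-P_1)[\psi\bar R(h)]\|\lesssim\Delta.$$
Replacing $z$ by zero outside a large ball keeps $P$ in $\mathcal P$ and changes this quantity arbitrarily little. Therefore the same maximum for $Q-P$ is $\lesssim\Delta+r^{-2}$.

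Since $|R(h)|\le C\|Lh\|^s$, clipping changes an integral under any $S\in\mathcal P$ by at most $Ce^{-c\log^2r}$. By (5.3), passing from the net to $h^\circ$ costs $Cr^{-2}$. Finally, $\|\mu-P[\psi F(h^\circ)]\|\le Cb^2$ by (5.2). □

The next lemma is an instance of the Poisson Fock space identity (Last and Penrose, 2011).

**Lemma 2** *For admissible $G$, scalar or array valued, $\mathrm E\hat G=G(\mu)$ and*
$$\mathrm E\|\hat G-G(\mu)\|^2\le\sum_{k\ge1}\frac{C^k\|D^kG(\mu)\|^2}{k!N^k}.$$
*Here the labeled block is imagined to be unlimited.*

*Proof.* Let $\Sigma=\mathrm EZZ^t$, so $|\Sigma|_o\le C$. For $G(\nu)=e^{t^t\nu}$ we have $\hat G=\prod_i(1+t^tZ_i/N)$. The Poisson generating function shows that any two such exponentials satisfy
$$\mathrm E\hat G\hat G'=\sum_{k\ge0}\frac{\langle D^kG(\mu),\Sigma^{\otimes k}D^kG'(\mu)\rangle}{k!N^k}.$$
Differentiating in the two exponents extends this to polynomials.

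It extends to admissible functions by dominated convergence. Indeed, their Taylor polynomials have estimators bounded by $c\prod_i(1+c\|Z_i\|)\in L^2$, and $k$th derivatives at $\mu$ bounded by $c^{k+1}$, for some finite $c$. Take $G'=1$ and $G'=G$, and sum over components. □

Bounds on Hilbert–Schmidt norms of derivatives are a classical tool in functional estimation (Nemirovski, 2000). Sub-Gaussian designs supply strong bounds of this type.

**Lemma 3** *Let $S\in\mathcal P$, and let $U(x)$ be a tensor of order $k\ge1$ on $\mathbb R^{d+1}$ with $S[\|U\|^4]\le1$. Put $\Xi=\psi\otimes U[L\,\cdot,\dots,L\,\cdot]$. For a unit vector $u$ acting on the factor $\psi$,*
$$\|u^tS[\Xi]\|^2\le(Ck\sqrt p)^k,\qquad\|S[\Xi]\|^2\le\sqrt p\,(Ck\sqrt p)^k.$$
*Also $S[\|u^t\Xi\|^2]\le C_kp^k$ and $S[\|\Xi\|^2]\le C_kp^{k+1}$.*

*Proof.* Let $x,x'$ be independent with law $S$. Since $L(x)L(x')^t=\mathrm{diag}(z^tz',I_d)$,
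$$\|S[\Xi]\|^2=\mathrm E\langle\Xi(x),\Xi(x')\rangle\le\mathrm E\big\{|\psi(x)^t\psi(x')|\,\|U(x)\|\,\|U(x')\|\,(1\vee|z^tz'|)^k\big\}.$$
Conditioning on $z$ gives $\|z^tz'\|_{L^{2k}}\le C\sqrt k\,\big\|\|z\|\big\|_{L^{2k}}\le Ck\sqrt p$. Likewise $\|\psi(x)^t\psi(x')\|_{L^4}\le C\sqrt p$. Apply Hölder's inequality with exponents $4,4,2$.

For $u^tS[\Xi]$, the first factor becomes $|u^t\psi(x)\,u^t\psi(x')|$, which has bounded $L^4$ norm. The last two bounds follow from $|L|_o\le1\vee\|z\|$. □

We record the consequence that we need. With $C$ as in Lemma 2, or any larger constant, define the seminorm
$$\mathcal V(G)^2=\sum_{k\ge2}\frac{kC^k\|D^kG\|^2}{k!N^k}.$$
Let the $h_j$ be affine maps whose linear parts have bounded operator norm, and evaluate $\mathcal V$ at a point where all $\|h_j\|\le1$.

For $G=Q[\psi F(h_1)]$, Lemma 3, (5.2) and $k^k\le e^kk!$ give
$$\mathcal V(u^tG)^2\le b^4\sum_{k\ge2}\Big(\frac{C\sqrt p}{b^2N}\Big)^k\le b^4,\qquad\mathcal V(G)^2\le\sqrt p\,b^4.$$

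Next let $G=S[\psi T(h_1,\dots,h_\ell)]$, where $S$ is $Q$ or the empirical law of an independent unlabeled block. Only the orders $k\le\ell$ occur. Each derivative is a bounded sum of tensors as in Lemma 3, composed with bounded matrices. Hence
$$\mathrm E\|u^tD^kG\|^2\le C(p^{k/2}+p^k/n),\qquad\mathrm E\|D^kG\|^2\le C(p^{(k+1)/2}+p^{k+1}/n).$$
Up to an affine term, $\Psi'$ and $G_2$ are linear combinations of maps of these two kinds. So both satisfy
$$\mathcal V(u^tG)\lesssim\sqrt p/r,\qquad\mathcal V(G)\lesssim\Delta_2. \tag{5.4}$$

### 5.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Condition on the pilot and on Algorithm 1, within the event of Lemma 1. Every matrix in $\mathcal C$ then has an inverse within $C\tau\log^2r$ of $M_w^{-1}$. This proves the claim about $A$.

For a map $h(\nu)=A\nu+c$ of level $k$, let $e=h(\mu)-h^\circ$. We prove by induction that
$$\|e\|+r^{-1/2}\|A^{-1}-H\|\lesssim t_k:=\tau^{k+2}+\Delta_2,\qquad u^te\lesssim\tau^{k+2}+\Delta_1. \tag{5.5}$$

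At level $0$, Lemma 1 and $\Psi(0)=0$ give $\|\mu-Hh^\circ\|\lesssim\tau^2$. Also $|H_0-H|_o\lesssim\tau$, so $\|H_0-H\|\lesssim\sqrt p\,\tau=\sqrt r\,\tau^2$. Thus (5.5) holds.

Suppose that it holds at level $k$. Let $A_j,e_j$ belong to the independent maps $h_0,\dots,h_\ell$. In the formulas below $h_j$ stands for $h_j(\mu)$, so $\|h_j\|\lesssim\tau$.

*The Jacobian.* Lemma 2 and (5.4) give $\|\hat G_1-D\Psi'(h_0)\|\lesssim\sqrt r\,\Delta_2$. The last part of Lemma 3 gives
$$\|D\Psi'(h_0)-D\Psi(h_0)\|\lesssim p/\sqrt n=\sqrt r\,\tau\eta.$$
Moreover $\|D\Psi(h_0)-H\|\le C\sqrt p\,\|e_0\|$. Projection on a convex set containing $H$ cannot increase the distance to $H$. Hence
$$r^{-1/2}\|\hat H-H\|\lesssim\tau t_k+\Delta_2\lesssim t_{k+1}. \tag{5.6}$$

*The noise.* Let $\bar G_2$ be $G_2$ with $P$ in place of $P''$, and put $\zeta=\hat G_2-\bar G_2(\mu)$. We have
$$D\bar G_2(\mu)=\Big\{\sum_{j=1}^\ell\partial_j\mathcal T+D\mathcal R(h_1)-\hat H\Big\}A_1+\sum_{j=2}^\ell\partial_j\mathcal T\,(A_j-A_1),$$
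where $\partial_j\mathcal T$ is evaluated at $(h_1,\dots,h_\ell)$. The matrix in braces differs from $H-\hat H$ by $\lesssim t_k$ in operator norm. For $j\ge2$ we have $|\partial_j\mathcal T|_o\lesssim\tau$ and $\|A_j-A_1\|\lesssim\sqrt r\,t_k$. Thus
$$\|D\bar G_2(\mu)\|\lesssim\sqrt r\,t_{k+1},\qquad|D\bar G_2(\mu)|_o\lesssim\tau.$$

Second-moment bounds for the empirical average $E=G_2-\bar G_2$ give, at $\mu$,
$$\|E\|\lesssim\tau\eta,\qquad u^tE\lesssim\tau/\sqrt n,\qquad\|DE\|\lesssim p/\sqrt n,\qquad\|u^tDE\|\lesssim\eta.$$
Lemma 2 and (5.4) now yield
$$\|\zeta\|\lesssim t_{k+1},\qquad u^t\zeta\lesssim\sqrt p/r. \tag{5.7}$$
The second bound also holds for $u$ depending on $\hat H$, because the calculation is conditional on $\hat H$ and the maps $h_j$.

*The new error.* The map $\mathcal T$ is affine in each argument. Replacing $h_1,h_2,\dots$ by $h^\circ$ in turn gives
$$\mathcal T(h_1,\dots,h_\ell)-\mathcal T(h^\circ,\dots,h^\circ)=\sum_{j=1}^\ell\Lambda_je_j,$$
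where the matrix $\Lambda_j$ depends only on $h_{j+1},\dots,h_\ell$. By construction,
$$\hat He=\mu-\mathcal T(h_1,\dots,h_\ell)-\mathcal R(h_1)+\hat He_1-\zeta.$$
Lemma 1 and (5.3) turn this into
$$\hat He=\sum_{j=1}^\ell\Gamma_je_j-\zeta+\zeta',\qquad\|\zeta'\|\lesssim\Delta_1+\tau^{s-2}t_k^2\lesssim\Delta_1+\tau^{2k+4}. \tag{5.8}$$
Here $\Gamma_1=\hat H-\Lambda_1-D\mathcal R(h^\circ)$ and $\Gamma_j=-\Lambda_j$ for $j\ge2$. In all cases $|\Gamma_j|_o\lesssim\tau$. With (5.6) and (5.7), this proves the first part of (5.5) at level $k+1$.

The row vector $u^t\hat H^{-1}\Gamma_j$ has norm $\lesssim\tau$ and is *independent* of $e_j$. So the second part of the induction hypothesis gives
$$u^t\hat H^{-1}\Gamma_je_j\lesssim\tau(\tau^{k+2}+\Delta_1).$$
With (5.7) and (5.8), this completes the induction.

Since $J$ is fixed and $\tau^{J+2}\le1/r$, (3.2) follows. Finally, $u^tA(\bar Z-\mu)=O_P(r^{-1/2})$, and $\sqrt p/r$ is smaller than $r^{-1/2}$ by a power of $r$. □

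**Proof of Theorem 2.** By (3.3), the error in (3.2) for the presample is $o_P(r^{-1/2})$. Condition on the first half of the data, and put
$$U=u^tAZ,\qquad U_0=u^tM_w^{-1}w\dot f\epsilon.$$
With probability tending to one, these have bounded moments of each fixed order, $\mathrm E(U-U_0)^2=o(1)$, and $\mathrm EU_0^2\ge c$. The Cauchy–Schwarz and Hölder inequalities give $u^tVu\ge(\mathrm E|U_0|)^2\ge c$.

Let bars denote averages over the second half. Given all the data, the variables $U_j^*/(n_2\pi_j^*)$ are i.i.d. Their mean is $\bar U=u^tA\mu+O_P(n^{-1/2})$, their fourth moment is $O_P(1)$, and their variance is
$$\bar\varpi\,\overline{U^2/\varpi}-\bar U^2=u^tVu+o_P(1).$$
Lyapunov's theorem and $r=o(n)$ finish the proof. □

### 5.3 A Family of Hard Models

We use hidden-direction distributions with matched moments, as in Diakonikolas, Kane and Stewart (2017). Call a function *$k$-flat* if it is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$. The integer $k$ will be large and fixed, and constants in the proofs may depend on it. Set
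$$\omega=r^{-\varepsilon/(s+2)},\qquad\rho=\omega\tau,\qquad\kappa=\omega\eta,\qquad\alpha=\kappa\rho^s=\omega^{s+1}\Delta.$$
Then $n\kappa^2+r\rho^2=2p\omega^2$.

Fix a link $m=\delta_*^tB$ and a bounded function $\chi$, both specified below. For $\sigma=\pm1$ and $\gamma\in\mathbb R^{p'}$, where $p'=p-2$, take $\phi=(\sigma\alpha,\rho\gamma^t)^t$ and $\delta=\delta_*$. With probability $1/2$, let $z=0$ and let $v$ be uniform on a fixed interval containing the support of $B$. Otherwise let $v=0$ and $z=(\varsigma,W^t)^t$, where
$$W\sim N(0,I_{p'}),\qquad\xi=\gamma^tW,\qquad\Pr(\varsigma=\pm1|W)=\tfrac12\{1\pm\sigma\kappa\chi(\xi)\}. \tag{5.9}$$

The design is sub-Gaussian. Suppose that $\|\gamma\|\le2$. For the links below, $m'$ at the index of a row of the second kind converges in probability to a positive constant. Thus, for $h=(h_\phi,h_\delta)$, rows of the second kind contribute at least $(c\|h_\phi\|^2-C\|h_\delta\|^2)_+$ to $\mathrm E(h^t\dot f)^2$. Rows of the first kind contribute at least $c\|h_\delta\|^2$. So $\lambda_{\min}(\mathrm E\dot f\dot f^t)\ge c$.

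The linearization error of $f$ is at most $C\|\theta-\theta_0\|^2$ in $L^2$. Hence (A3) holds when $\Theta$ is a ball of small fixed radius about $(0,\delta_*)$. For large $r$, these constants do not depend on $k$.

Rows of the first kind have a known law and can be simulated. We may therefore assume that all rows are of the second kind.

If $\Delta\le r^{-1/2}$, take instead $\chi=0$, $\gamma=0$ and $\alpha=cr^{-1/2}$. The covariate law is then free of $\sigma$, and each response contributes at most $C\alpha^2$ to the Kullback–Leibler divergence between $\sigma=1$ and $\sigma=-1$. This proves Theorems 3, 4(i) and 5 in that case.

From now on $\Delta>r^{-1/2}$, which implies $p\ge\sqrt r$, $n\le r^2$ and $p\omega\ge r^{1/4}$. It suffices to put a prior on $\gamma$ such that the laws of the observations for $\sigma=\pm1$ are at total variation distance $o(1)$. Any estimator then errs by at least $\alpha$ with average probability at least $1/2-o(1)$.

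### 5.4 Proof of Theorem 3

*Construction.* Let $\varphi_0$ be smooth, supported in $(-3,3)$, and equal to one on $[-2,2]$. Choose a nonzero combination
$$\varphi=\sum_{j=1}^{2k+3}c_j\varphi_0(\cdot-10j)$$
such that both $\varphi(\cdot\pm\alpha/\rho)$ are $k$-flat. This imposes only $2k+2$ linear equations. Scale it so that $\max_j|c_j|=c_{j^*}=1$, and put $I^*=[10j^*-1,10j^*+1]$.

Let $\chi$ be a polynomial of degree at most $k$ on each of $I^*$ and $[-1,1]$, and zero elsewhere. Choose the polynomials so that $1+\chi1_{I^*}$ and $\chi$ are $k$-flat. Then $|\chi|\le C$ and $\chi\varphi(\cdot\pm\alpha/\rho)=\chi1_{I^*}$.

Take $m=B=B_0+\rho^s\varphi(\cdot/\rho)$, where $B_0$ is smooth, compactly supported and equal to the identity on $[-2,2]$. This satisfies (A1) with $K$ depending only on $s$.

Let $y=y'+Y$, with the two terms independent given $x$. Here $Y=\pm1$ has mean
$$\mu_Y=\sigma\varsigma\alpha+\rho^s\varphi(\xi+\sigma\varsigma\alpha/\rho),$$
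and $y'$ is normal with variance one and mean $f(x;\theta_0)-\mu_Y$. A request reveals both terms. Use the prior $\gamma\sim N(0,I/p')$. With probability tending to one, $\|\gamma\|\le2$ and all $|\rho\xi_i|\le1$. So we may replace the law of $y_i'$ by $N(\rho\xi_i,1)$.

Put $j_0=\lfloor p\omega\rfloor$ and $t=\omega^{1/3}$. By (5.1) and union bounds, with probability tending to one,
$$\sum_{i\in I}W_iW_i^t\preceq C_1r\log r\,I_{p'}\quad(|I|\le r),\qquad|\Sigma_I-I_{|I|}|_o\le t\quad(|I|\le j_0), \tag{5.10}$$
where $\Sigma_I=(W_i^tW_j/p')_{i,j\in I}$. Condition on such $W_1,\dots,W_n$.

*Removing the linear part.* All requested $y_i'$ can be simulated from one observation $X\sim N(\Omega\gamma,\Omega)$ with $\Omega=C_1\rho^2r\log r\,I_{p'}$.

To answer a request for row $i$, put $\Omega'=\Omega-\rho^2W_iW_i^t$. For independent $y_i'\sim N(\rho W_i^t\gamma,1)$ and $X'\sim N(\Omega'\gamma,\Omega')$, the statistic $\rho W_iy_i'+X'$ is sufficient for $\gamma$ and has the law of $X$. Draw $(y_i',X')$ from their conditional law given that this statistic equals $X$. That law is free of $\gamma$. Then continue with $(X',\Omega')$. By (5.10), the matrices remain nonnegative definite for $r$ distinct requests.

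Thus we may give the procedure the initial $X$ and let it request only the $Y_i$. Given $X$, the vector $\gamma$ is normal with covariance $(1-\lambda)I/p'$, where $\lambda\le C\omega^2\log r$. With probability tending to one, $|\mathrm E(\xi_i|X)|\le\sqrt t$ for all $i$. Condition on such an $X$ and on the randomization of the procedure.

*The likelihood ratio.* Let $\mathbb P_*$ be the law under which all $\varsigma_i$ and $Y_i$ are independent fair signs. Put $\lambda_i'=\sigma\varsigma_i\kappa\chi(\xi_i)$ and $\lambda_i''=Y_i\mu_{Y,i}$. Given $\gamma$, the likelihood ratio of the observations against $\mathbb P_*$ is $\prod_{i\le n}(1+\lambda_i)$, where
$$\lambda_i=\lambda_i'+(1+\lambda_i')\lambda_i''\,1\{i\text{ is requested}\}.$$
Since $\alpha=\kappa\rho^s$,
$$(1+\lambda')\mu_Y=\sigma\varsigma\alpha(1+\chi1_{I^*})+\kappa\alpha\chi+\rho^s\varphi(\cdot+\sigma\varsigma\alpha/\rho).$$
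So, for fixed observations, every $\lambda_i$ is a bounded $k$-flat function of $\xi_i$.

Write $\prod_i(1+\beta\lambda_i)=\sum_j\beta^jS_j$. We must show that $\mathrm E_*|\mathrm E_\gamma\sum_{j\ge1}S_j|\to0$. We treat high and low degrees separately, in the spirit of Haramaty, Lee and Viola (2018).

*High degrees.* Let $\beta$ be complex with $|\beta|=2$. The product consists of the $n$ factors $1+\beta\lambda_i'$, followed by the factors
$$1+\beta\lambda_i''(1+\lambda_i')/(1+\beta\lambda_i')$$
in the order of the requests. Under $\mathbb P_*$, each factor is one plus a conditionally centered term, bounded by $C\kappa$ or by $C\rho^s$ respectively. The second absolute moment of the product is therefore at most $e^{Cp\omega^2}$. Parseval's identity on $|\beta|=2$ gives, for every $\gamma$,
$$\sum_{j>j_0}\mathrm E_*|S_j|\le2^{-j_0}e^{Cp\omega^2}\to0.$$

*Low degrees.* Fix the observations and a set $I$ with $|I|\le j_0$. By (5.10), we can write $(\xi_i)_{i\in I}=\sqrt{1-2t}\,G+U$. Here $G$ is standard normal, and $U$ is an independent normal vector with $|\mathrm EU_i|\le\sqrt t$ and covariance of operator norm at most $3t$.

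The function $(u,t)\mapsto\mathrm E\lambda_i(u+\sqrt{1-2t}\,G_i)$ has bounded derivatives of each order for $t\le1/4$ and satisfies $\partial_t=-\partial_u^2$. By flatness, its $u$-derivatives of order at most $k$ vanish at the origin. Taylor's theorem bounds its absolute value by
$$C(|u|+\sqrt t)^k\le Ct^{k/2}e^{u^2/(24t)}.$$
Since $\mathrm Ee^{\|U\|^2/(24t)}\le C^{|I|}$, we obtain $|\mathrm E_\gamma\prod_{i\in I}\lambda_i|\le(Ct^{k/2})^{|I|}$. Hence
$$\sum_{1\le j\le j_0}|\mathrm E_\gamma S_j|\le\sum_{j\ge1}(Cnt^{k/2})^j,$$
which tends to zero for large fixed $k$. Both mixtures are thus within $o(1)$ of $\mathbb P_*$. □

### 5.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Since $d\ge s+2$, the basis spans all splines of degree $s$ near some interior knot, which we shift to zero. Choose $m$ with $|m|\le1/2$ and $m(t)=c_0(t+t_+^s)$ near zero, where $c_0>0$. Let $\gamma$ be uniform on the unit sphere, so that $\xi\sim N(0,1)$.

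A response with mean $m$ has density $\mathcal L(y,m)$ against a law $\mu_0$. In (i), $\mu_0$ is the law of a fair sign and $\mathcal L=1+my$. In (ii), $\mu_0=N(0,1)$ and $\mathcal L=e^{my-m^2/2}$. In (ii) we also decrease $\kappa$ until $\alpha=\kappa\rho^s=r^{-1/2}/\omega$, which the assumption on $\Delta$ allows.

*Construction.* Put
$$m_\pm(\xi)=m(\rho\xi\pm\alpha),\qquad\varphi_\pm=\rho^{-s}(m_\pm-c_0\rho\xi).$$
Then $|\varphi_\pm|\le C(1+|\xi|^s)$ and $|\varphi_+-\varphi_-|\le C\kappa$. Also $\varphi_\pm\to c_0\xi_+^s$ uniformly on $[-1,1]$. We choose $\chi$, supported in $[-1,1]$, so that
$$\chi\quad\text{and}\quad(1+\kappa\chi)\varphi_+-(1-\kappa\chi)\varphi_-\quad\text{are }2k\text{-flat}. \tag{5.11}$$
This prescribes bounded values for the inner products of $\chi$ with $\xi^j$ and $\xi^j(\varphi_++\varphi_-)$, $j\le2k$. The limits of these functions are linearly independent on $[-1,1]$. So their Gram matrix has a bounded inverse, and a solution with $|\chi|\le C$ exists.

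Define
$$\mathcal D(\xi,y)=(1+\kappa\chi)\mathcal L(y,m_+)-(1-\kappa\chi)\mathcal L(y,m_-).$$
In (i), $\mathcal D(\cdot,y)$ is $k$-flat by (5.11).

In (ii), expand $\mathcal L$ to order $k$ in $m$, and expand each power $m_\pm^j=(c_0\rho\xi+\rho^s\varphi_\pm)^j$. By (5.11), the terms of degree zero or one in $\varphi_\pm$ contribute a $k$-flat function. In $L^2$ over $\xi$, the other terms contribute $O(\kappa\rho^{2s}e^{C|y|})$ and the Taylor remainder contributes $O(\rho^ke^{C|y|})$.

So the projection of $\mathcal D(\cdot,y)$ on polynomials of degree at most $k$ has norm at most $C\iota e^{C|y|}$. Here $\iota=0$ in (i) and $\iota=\alpha\rho^s+\rho^k$ in (ii). For large $k$ we have $r\iota^2\to0$, since $\sqrt r\alpha\rho^s\le\omega^{s-1}$ in (ii). Expanding in Hermite polynomials gives, for unit vectors $\gamma,\gamma'$,
$$|\mathrm E_W\mathcal D(\gamma^tW,y)\mathcal D(\gamma'^tW,y)|\le Ce^{C|y|}(|\gamma^t\gamma'|^k+\iota^2),\qquad|\mathrm E_W\chi(\gamma^tW)\chi(\gamma'^tW)|\le C|\gamma^t\gamma'|^k. \tag{5.12}$$

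*Posterior overlap.* Fix $\sigma$, and let $\gamma'$ be drawn from the posterior given any fixed set of rows. Compare with the law under which the signs are fair, the responses have law $\mu_0$, and both are independent of everything else. The likelihood ratio has second moment at most $e^{C(n\kappa^2+r\rho^2)}\le e^{Cp\omega^2}$.

Under the comparison law $\gamma'$ is independent of $\gamma$, so $|\gamma^t\gamma'|>\sqrt\omega$ has probability at most $2e^{-p'\omega/2}$. By Cauchy–Schwarz, its true probability is at most $2e^{Cp\omega^2-p'\omega/4}$. Therefore
$$\mathrm E|\gamma^t\gamma'|^k\le2\omega^{k/2}. \tag{5.13}$$
Given the rows, $\gamma$ and $\gamma'$ are two independent posterior draws.

*Indistinguishability.* Let $\mathbb P_\sigma$ be the mixture law of the data. Changing $\sigma$ only flips all the signs $\varsigma_i$. Let $\mathbb P_0$ keep the common law of the $W_i$ and the observed $y_i$, and make the signs independent and fair. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality give
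$$\mathrm{KL}(\mathbb P_+\|\mathbb P_0)\le\sum_{i=1}^n\mathrm E\{\mathrm E(\varsigma_i|\text{all other observed variables})\}^2.$$

Let $\Pi_i$ be the posterior given the rows other than $i$. It is independent of $W_i$. If $y_i$ is observed, its predictive density is at least $ce^{-|y|}$, so the $i$th term is at most
$$C\,\mathrm E\int e^{|y|}\Big\{\int\mathcal D(\gamma^tW_i,y)\,\Pi_i(d\gamma)\Big\}^2\mu_0(dy).$$
Otherwise it equals $\kappa^2\mathrm E\{\int\chi(\gamma^tW_i)\Pi_i(d\gamma)\}^2$. Expand the squares, integrate over $W_i$, and use (5.12) and (5.13). This yields
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_0)\le C(n\omega^{k/2}+r\iota^2)\to0$$
for large fixed $k$. The same bound holds for $\mathbb P_-$, and Pinsker's inequality finishes the proof. □

**Proof of Theorem 5.** Use the construction of Theorem 4(i) with $n=r$. Propose as the answer to each query its mean under the design with $\chi=0$. These answers involve neither $\gamma$ nor $\sigma$, so the resulting queries are functions of the rows and of the procedure's randomization.

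By (5.9), the error of a proposed answer is at most $|\mathrm E_W\tilde\Phi(W)\chi(\gamma^tW)|$, where $|\tilde\Phi|\le1$ is determined by the query. Let $\mathrm{sg}(\gamma)$ be the sign of this expectation, and let $\Pi$ be the posterior given the rows. By Cauchy–Schwarz and (5.12), the posterior mean of the error is at most
$$\Big\|\int\mathrm{sg}(\gamma)\chi(\gamma^tW)\,\Pi(d\gamma)\Big\|_{L^2(W)}\le C\Big(\iint|\gamma^t\gamma'|^k\,d\Pi\,d\Pi\Big)^{1/2}.$$
By (5.13) and Markov's inequality, some proposed answer is invalid with probability at most $Cr^{2C_0}\omega^{k/4}$. This tends to zero for large fixed $k$.

Let the oracle give the proposed answer when it is valid, and the exact answer otherwise. With probability tending to one, the procedure agrees with an estimator based on the $r$ rows alone. The proof of Theorem 4(i) applies to that estimator. □

## References

[1] Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

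[2] Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18**: 471–493.

[3] Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. *J. R. Stat. Soc. Ser. B* **82**: 391–419.

[4] Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[5] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*, 73–84.

[6] Haramaty, E., Lee, C. H. and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM J. Comput.* **47**: 493–523.

[7] Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* **46**: 2593–2622.

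[8] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**: 983–1006.

[9] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[10] Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* **150**: 663–690.

[11] Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[12] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**, Springer, Berlin.

[13] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**: 356–366.

[14] Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

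[15] Smithson, H., Li, F. and Peng, H. (2024). The A-optimal subsampling for big data penalized spline single index models. Preprint.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[17] Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* **113**: 829–844.

[18] Wang, M., Jiang, R. and Yu, K. (2026). Optimal subsampling with variable selection for single-index models. arXiv:2612.08552.

[19] Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

[20] Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *J. Amer. Statist. Assoc.* **97**: 1042–1054.
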